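\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled]{algorithm2e}

\def\calX{\mathcal{X}}
\def\calU{\mathcal{U}}
\def\calZ{\mathcal{Z}}
\def\calF{\mathcal{F}}
\def\rmZ{\mathrm{Z}}
\def\Xcstr{\mathrm{X}_{\mathrm{cstr}}}
\def\hf{\hat{f}}
\def\projX{\mathrm{proj}_\calX}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On the Convergence of Safe Equilibrium Exploration: A Short Proof by Candidate Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that explores safely may collect data only where its current model certifies safety.
Yang, Zheng, and Li studied this process through safe equilibrium exploration (SEE), and proved that its models shrink, its feasible zones grow, and the iteration stops only at an equilibrium, which it reaches in finitely many steps on finite spaces.
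This paper gives a shorter proof under the same hypotheses.
The least uncertain model, originally defined by a maximality property, is the union of the Lipschitz maps that fit the previous model and the data.
A map that fits the current data also fits all earlier data, so no earlier step has discarded it, and the theorem follows.
The proof also gives a stopping test on the zone alone and a linear bound on the number of iterations.
For infinite spaces, we show that the limit of SEE need not be an equilibrium, and that continuing the iteration past its limits always reaches one.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{einforcement} learning on a physical system has to respect state constraints while the dynamics are still being learned.
The agent therefore acts only within a zone that its model certifies as safe.
Data from this zone improve the model, which may then certify a larger zone.
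A basic theoretical question is where this process ends.

One line of work studies the growth of the safe set.
Berkenkamp et al.~\cite{berkenkamp} enlarge a region of attraction using a Lyapunov function and a statistical model.
B{\i}y{\i}k et al.~\cite{biyik} expand a safe set of a deterministic system using a set-valued transition function obtained from Lipschitz bounds.
Yang et al.~\cite{yang} describe the end of the process as an equilibrium between a feasible zone and an uncertain model, and introduce safe equilibrium exploration (SEE) to find it.
Their main result is the monotone convergence of SEE, and theirs is the only proof of it that we know.
Its central step says that the model obtained after many updates can be obtained from the prior in one update.
This is derived from two containment lemmas by proving two inclusions, one of them through an auxiliary induction that uses both lemmas.
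The updated model itself is constructed afterwards, by repeatedly deleting vertices of a graph.

Another line of work keeps track of all hypotheses that fit the data.
Mitchell~\cite{mitchell} calls this set a version space and updates it by candidate elimination.
Milanese and Novara~\cite{milanese} use such sets to identify nonlinear systems with bounded gradients.
Ahmadi et al.~\cite{ahmadi} use them for safe learning, where the uncertainty set consists, by definition, of the prior dynamics that match all observations.
In constraint satisfaction, retaining exactly the values that occur in some solution is the idea behind the minimal networks of Montanari~\cite{montanari} and the projection operators studied by Apt~\cite{apt}.
Yang et al.\ also appeal to candidate models when motivating their second deletion rule.

We bring the second viewpoint to the first problem.
SEE stores only a set of successors for each state-action pair, but it can be analyzed by following one whole candidate map at a time.
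The viewpoint is classical, and our contribution is its use here:
\begin{enumerate}
\item We give a closed form for the least uncertain model (Lemma~\ref{lem:closed}). It shows that this model exists on arbitrary spaces, with no graph and no deletion process.
\item We deduce the convergence theorem in a few lines (Theorem~\ref{thm:main}). The statement contains Theorems IV.1--IV.3 and Proposition IV.1 of~\cite{yang}, together with finite termination. The proof uses only the definitions and the closed form.
\item We settle what convergence means on infinite spaces. The limit of the iterates can fail to be an equilibrium (Section~\ref{sec:limit}), but a transfinite continuation always reaches the equilibrium with the smallest zone (Proposition~\ref{pro:ordinal}). The main proof does not depend on these additions.
\end{enumerate}

\section{Preliminaries}
The setting, Definitions~\ref{def:zone}, \ref{def:remove}, \ref{def:lum} and \ref{def:eq}, and Algorithm~\ref{alg:see} are those of~\cite{yang}, written in set notation.

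\subsection{Problem description}
Let $\calX\subseteq\mathbb{R}^n$ and $\calU\subseteq\mathbb{R}^m$ be the state and action spaces, finite or infinite, and let $\calZ=\calX\times\calU$.
Both $\calX$ and $\calZ$ carry a metric, written $d$.
The system evolves by $x_{t+1}=f(x_t,u_t)$ for an unknown map $f:\calZ\to\calX$, and its state must stay in a given set $\Xcstr\subseteq\calX$.

\subsection{Uncertain model}
An \textit{uncertain model} $\hf$ assigns a set of possible successors $\hf(z)\subseteq\calX$ to each $z\in\calZ$.
We identify it with its set of \textit{transitions}
$$\{(z,x')\mid x'\in\hf(z)\}\subseteq\calZ\times\calX,$$
which are called vertices in~\cite{yang}.
Likewise, we identify a map $g:\calZ\to\calX$ with $\{(z,g(z))\mid z\in\calZ\}$.
Thus a union of maps is an uncertain model, and $g\subseteq\hf$ means that $g(z)\in\hf(z)$ for all $z$.
The model $\hf$ is \textit{well-calibrated} if $f\subseteq\hf$.

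\subsection{Feasible zone}
A \textit{zone} is a subset $\rmZ\subseteq\calZ$. Its projection on the state space is written $\projX(\rmZ)$.

\begin{definition}[Feasible zone]
\label{def:zone}
We call $\rmZ$ feasible under $\hf$ if
\begin{equation}
\label{eq:feasible}
\bigcup_{z\in\rmZ}\hf(z)\subseteq\projX(\rmZ)\subseteq\Xcstr.
\end{equation}
The union of all such zones is the maximum feasible zone $\rmZ^*(\hf)$.
\end{definition}

\section{Least Uncertain Model}
\subsection{Model continuity assumption}
Fix a constant $L$, which we suppress from the notation.
A map $g:\calZ\to\calX$ is $L$-Lipschitz if $d(g(z),g(w))\le L\,d(z,w)$ for all $z,w\in\calZ$.

\begin{assumption}[Prior knowledge]
\label{ass:prior}
The true map $f$ is $L$-Lipschitz, and the prior model $\hf_0$ is well-calibrated.
\end{assumption}

A transition can be ruled out either by observation or by continuity.

\begin{definition}[Removability]
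\label{def:remove}
Let $\rmZ$ be a zone. A transition $(z,x')$ of a model $\hf$ is removable
\begin{enumerate}
\item of the first kind if $z\in\rmZ$ and $x'\ne f(z)$,
\item of the second kind if it lies on no $L$-Lipschitz map $g\subseteq\hf$.
\end{enumerate}
A model with no removable transition is imprunable under $\rmZ$.
\end{definition}

\begin{definition}[Least uncertain model]
\label{def:lum}
Among the models contained in $\hf$ and imprunable under $\rmZ$, the least uncertain model $\hf^*(\rmZ,\hf)$ is the one that contains all the others.
\end{definition}

\subsection{Closed form of least uncertain model}
The two kinds of removability merge into one condition when we look at whole maps.
Define the set of \textit{candidates} for a zone $\rmZ$ by
$$\calF(\rmZ)=\{g:\calZ\to\calX\mid g\text{ is $L$-Lipschitz},\ g=f\text{ on }\rmZ\}.$$

\begin{lemma}[Closed form]
\label{lem:closed}
For every zone $\rmZ$ and model $\hf$, the least uncertain model exists and is given by
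\begin{equation}
\label{eq:closed}
\hf^*(\rmZ,\hf)=\bigcup\{g\in\calF(\rmZ)\mid g\subseteq\hf\}.
\end{equation}
\end{lemma}
\begin{proof}
In an imprunable model, each transition lies on an $L$-Lipschitz map inside the model (second kind), and this map equals $f$ on $\rmZ$ (first kind).
Conversely, a union of members of $\calF(\rmZ)$ has no removable transition of either kind.
The imprunable models are therefore exactly the unions of members of $\calF(\rmZ)$, and \eqref{eq:closed} is the largest such union inside $\hf$.
\end{proof}

In~\cite{yang}, removability is stated for well-calibrated models only.
Restricting Definition~\ref{def:lum} to such models changes nothing, because the union in \eqref{eq:closed} contains $f$ whenever $\hf$ does.

\section{Safe Equilibrium Exploration}
\subsection{Equilibrium of safe exploration}
SEE updates the zone and the model in turn, as shown in Algorithm~\ref{alg:see}.
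It seeks a pair in which each member determines the other.

\begin{definition}[Equilibrium]
\label{def:eq}
A pair $(\rmZ,\hf)$ is an equilibrium if
\begin{equation}
\label{eq:equilibrium}
\rmZ=\rmZ^*(\hf)\quad\text{and}\quad\hf=\hf^*(\rmZ,\hf_0).
\end{equation}
\end{definition}

\begin{algorithm}
\caption{SEE~\cite{yang}}
\label{alg:see}
\KwIn{prior model $\hf_0$.}
\For{$k=1,2,\dots$}{
$\rmZ_k=\rmZ^*(\hf_{k-1})$\;
$\hf_k=\hf^*(\rmZ_k,\hf_{k-1})$\;
}
\end{algorithm}

The algorithm prunes the latest model, whereas \eqref{eq:equilibrium} prunes the prior.
The substance of the theorem is that the results agree.

\subsection{Theoretical analysis of safe exploration}

\begin{theorem}[Convergence of SEE]
\label{thm:main}
Under Assumption~\ref{ass:prior}, the following hold for every $k\ge1$.
\begin{enumerate}
\item (Model refinement) $f\subseteq\hf_k\subseteq\hf_{k-1}$.
\item (Zone expansion) $\rmZ_k\subseteq\rmZ_{k+1}$.
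\item (Equivalent form) $\hf_k=\hf^*(\rmZ_k,\hf_0)$.
\item (Equilibrium) $(\rmZ_k,\hf_k)$ is an equilibrium if and only if $\rmZ_{k+1}=\rmZ_k$, and then all later iterates equal $(\rmZ_k,\hf_k)$.
\end{enumerate}
If $\calZ$ is finite, an equilibrium is reached at some $k\le|\calZ|+1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:closed},
\begin{equation}
\label{eq:step}
\hf_k=\bigcup\{g\in\calF(\rmZ_k)\mid g\subseteq\hf_{k-1}\}.
\end{equation}
This gives 1), since $f$ is a candidate for every zone.
Shrinking a model preserves \eqref{eq:feasible}, which gives 2).

By 2), a candidate $g$ for $\rmZ_k$ is a candidate for every earlier zone, so none of the earlier updates discards it:
$$g\subseteq\hf_0\iff g\subseteq\hf_1\iff\cdots\iff g\subseteq\hf_{k-1}.$$
We may thus replace $\hf_{k-1}$ by $\hf_0$ in \eqref{eq:step}, which gives 3).

Hence every iterate satisfies the second equation in \eqref{eq:equilibrium}, while the first reads $\rmZ_k=\rmZ_{k+1}$.
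When it holds, 3) yields $\hf_{k+1}=\hf_k$, so the iteration repeats itself.
This gives 4).
Finally, nested subsets of a finite set $\calZ$ can grow at most $|\calZ|$ times.
\end{proof}

\section{Examples}
Two examples show how the phrase ``convergence to the equilibrium'' has to be read.
Both use the Euclidean distance and a single action, so we identify $\calZ$ with $\calX$.

\subsection{Multiple equilibria}
Take $\calX=\{0,1,2\}$, $\Xcstr=\{0,1\}$, $f\equiv0$, and $L=2$.
Let $\hf_0(1)=\{0,2\}$ and $\hf_0(0)=\hf_0(2)=\{0\}$.
Then $\rmZ^*(\hf_0)=\{0\}$ and $\rmZ^*(f)=\{0,1\}$.
Both maps contained in $\hf_0$ are $2$-Lipschitz, so \eqref{eq:closed} shows that $(\{0\},\hf_0)$ and $(\{0,1\},f)$ are both equilibria.
SEE stops at the first.

\subsection{A limit that is not an equilibrium}
\label{sec:limit}
The text following Theorem IV.3 of~\cite{yang} infers convergence to the equilibrium from monotonicity, before specializing to finite spaces.
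This could be read as saying that $(\bigcup_k\rmZ_k,\bigcap_k\hf_k)$ is always an equilibrium.
That statement is false, even on a compact space.

Take $\calX=[-1,1]\cup[3,4]$, $\Xcstr=[0,1]\cup[3,4]$, $L=1$, and
\begin{align*}
f(x)&=\begin{cases}(1-x)/2,&x\in[-1,1],\\1,&x\in[3,4],\end{cases}\\
\hf_0(x)&=\begin{cases}[-1,f(x)],&x\in(1/2,1],\\\{f(x)\},&\text{otherwise}.\end{cases}
\end{align*}
All successors lie in $[-1,1]$, and the two parts of $\calX$ are at distance $2$.
A map inside $\hf_0$ is therefore $1$-Lipschitz as soon as its restriction to $[-1,1]$ is.
In particular, Assumption~\ref{ass:prior} holds.

We claim that $\rmZ_k=[0,a_k]$, where $a_k=1-2^{-k}$.
It suffices to check that, under $\hf_{k-1}$,
\begin{enumerate}
\item[(a)] all successors of states in $[0,a_k]$ lie in $[0,1/2]$,
\item[(b)] every state in $(a_k,1]$ has a negative successor.
\end{enumerate}
Indeed, (a) makes $[0,a_k]$ feasible.
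By (b), no feasible zone meets $(a_k,1]$, and hence none meets $[3,4]$, whose states lead to $1$.

For $k=1$, both properties follow from the definition of $\hf_0$.
Suppose that $\rmZ_k=[0,a_k]$.
By part 3) of Theorem~\ref{thm:main}, $\hf_k$ is the union of the maps $g\in\calF(\rmZ_k)$ with $g\subseteq\hf_0$.
Each of them equals $f$ on $[0,a_k]$ and satisfies, for $x\in(a_k,1]$,
\begin{equation}
\label{eq:bounds}
a_{k+1}-x=f(a_k)-(x-a_k)\le g(x)\le f(x).
\end{equation}
One of them is the map equal to $a_{k+1}-x$ on $(a_k,1]$ and to $f$ elsewhere.
The bounds give (a) for $k+1$, and this map gives (b), which proves the claim.

It follows that $\bigcup_k\rmZ_k=[0,1)$.
Moreover, $\bigcap_k\hf_k=f$: every state in $[0,1)$ is eventually observed, \eqref{eq:bounds} handles $x=1$, and the prior is exact elsewhere.
But $\rmZ^*(f)=[0,1]\cup[3,4]$, so the limit is not an equilibrium.
Even the closure of the limiting zone misses all of $[3,4]$.

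\section{Discussion}
\subsection{Comparison with the original proof}
The two monotonicity statements and the final substitution into \eqref{eq:equilibrium} are already short in~\cite{yang}, and we obtain them in essentially the same way.
The saving lies in the rest of the argument.
Lemma~\ref{lem:closed} takes the place of the construction by repeated deletion in~\cite[Sec.~IV-D]{yang}.
The same formula then reduces Lemmas IV.1 and IV.2 and the proof of Proposition IV.1 of~\cite{yang} to one observation: a map that agrees with $f$ on a zone agrees with it on every smaller zone.
The two models in part 3) are unions of the same family of maps, so there is no need to compare them through their maximality properties.

As in~\cite{yang}, the equilibrium statement concerns exact updates.
Formula \eqref{eq:closed} simplifies their analysis, and we make no claim that it speeds up their computation.

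\subsection{Convergence on infinite spaces}
In Section~\ref{sec:limit}, one more update after the limit would reach an equilibrium.
This suggests continuing SEE through the ordinals, a standard device for monotone iterations~\cite{cousot}.
For an ordinal $\alpha\ge1$, put $\hf_{<\alpha}=\bigcap_{0\le\beta<\alpha}\hf_\beta$ and
$$\rmZ_\alpha=\rmZ^*(\hf_{<\alpha}),\qquad\hf_\alpha=\hf^*(\rmZ_\alpha,\hf_{<\alpha}).$$
Since $\hf_\alpha\subseteq\hf_{<\alpha}$, we have $\hf_{<\alpha+1}=\hf_\alpha$, so the finite stages are those of Algorithm~\ref{alg:see}.
The candidate argument carries over, and the usual comparison with an arbitrary fixed point (as in~\cite[Lemma~2.3]{apt}) identifies the equilibrium that is selected.

\begin{proposition}[Convergence on arbitrary spaces]
\label{pro:ordinal}
For some ordinal $\alpha$, the pair $(\rmZ_\alpha,\hf_\alpha)$ is an equilibrium.
Every zone of the iteration is contained in the zone of every equilibrium.
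\end{proposition}
\begin{proof}
The models shrink, so the zones grow by \eqref{eq:feasible}.
Let $g\in\calF(\rmZ_\alpha)$ and $g\subseteq\hf_0$.
There is no first $\beta\le\alpha$ with $g\not\subseteq\hf_\beta$, because $g\subseteq\hf_{<\beta}$ and $g\in\calF(\rmZ_\beta)$ imply $g\subseteq\hf_\beta$ by \eqref{eq:closed}.
Thus $\hf_{<\alpha}$ and $\hf_0$ contain the same candidates for $\rmZ_\alpha$, and $\hf_\alpha=\hf^*(\rmZ_\alpha,\hf_0)$ for all $\alpha\ge1$.
Subsets of $\calZ$ cannot grow strictly at every ordinal, so some $\alpha$ satisfies $\rmZ_\alpha=\rmZ_{\alpha+1}=\rmZ^*(\hf_\alpha)$.
This stage is an equilibrium.

Now let $(\rmZ,\hf)$ be any equilibrium, let $\gamma\ge1$, and suppose that $\rmZ_\beta\subseteq\rmZ$ for $1\le\beta<\gamma$.
For these $\beta$ we have $\calF(\rmZ)\subseteq\calF(\rmZ_\beta)$, and so
$$\hf=\hf^*(\rmZ,\hf_0)\subseteq\hf^*(\rmZ_\beta,\hf_0)=\hf_\beta.$$
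As $\hf\subseteq\hf_0$ too, we get $\hf\subseteq\hf_{<\gamma}$ and hence $\rmZ_\gamma\subseteq\rmZ^*(\hf)=\rmZ$.
The second claim follows by transfinite induction.
\end{proof}

\section{Conclusion}
The least uncertain model is the union of the Lipschitz maps that fit the previous model and the data.
With this description, the convergence theorem of Yang, Zheng, and Li follows from the fact that a map fitting the current data was never discarded.
On finite spaces, SEE reaches the equilibrium with the smallest zone within $|\calZ|+1$ iterations.
On infinite spaces, that equilibrium still exists, but reaching it may require continuing past the limit of the iterates.

\end{document}
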